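# A short convergence proof for chi-squared learning of complete acyclic CP-nets, with a correction to the test

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference learning; Conditional preference networks; Noisy samples; Chi-squared testing; Consistency

## Abstract

Liu, Yao, Xiong, Liu and Wu state that their chi-squared algorithm for learning Conditional Preference Networks (CP-nets) from noisy comparisons converges in mean. The algorithm tests each pair of values in an unspecified order. We show that the statement is false if this order is fixed in advance, and give a short proof when the order with the larger statistic is used. The proof assumes a complete acyclic net, outcomes drawn from a positive product distribution that is known or consistently estimated, and noise below 1/2. It uses only the law of large numbers and one sweep through the variables, and yields almost sure exact recovery. We also prove the fixed-order statement under the premise that the original proof takes for granted.

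## 1. Introduction

A CP-net [2] describes preferences over combinations of features by local rules. In the passive learning problem of Liu et al. [1], a learner receives a sample $S$ of comparisons entailed by an unknown acyclic net $N_0$, each reversed with probability $p<1/2$. Their main result [1, Theorem 1] says that the output $N$ of their algorithm satisfies

$$\lim_{|S|\to\infty}E\big(\mathit{diff}(N_0,N)\big)=0, \tag{1}$$

where $\mathit{diff}$ measures the preferences of $N_0$ that $N$ misses.

Their proof bounds error probabilities using the non-central chi-squared distribution, a series expansion and Hoeffding's inequality. It rests on the premise that a conditional preference always changes the distribution being tested. This premise can fail, and (1) can fail with it, even for the two-variable net in [1, Example 2]. So the printed statement cannot be proved without qualification. The failure comes from a choice that the algorithm leaves open, namely which of two values plays the winner in the test.

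This paper makes two contributions.

(1) We give a short proof of (1) when that choice is made in favour of the larger statistic (Theorem 1). It covers every complete acyclic net, all finite domains and every $p<1/2$, for outcomes drawn from a positive product distribution that is known or consistently estimated. It needs no tail bound, no limiting distribution and no premise about the test.

(2) We examine these qualifications. For a fixed order, the premise of [1] suffices for (1), and for complete nets with known or raw-frequency reference probabilities it is also necessary (Theorem 2). With the larger statistic, (1) extends to incomplete nets, raw-frequency estimates and any sampling distribution that covers all outcomes and rules, apart from finitely many noise levels (Theorem 3). The proof of Theorem 1 does not use these two results.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the algorithm, the counterexample and the proofs. Section 5 concludes.

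## 2. Related work

### 2.1. Learning from noise-free comparisons

Dimopoulos et al. [3] give a PAC-learner for CP-nets under a transparency assumption on the comparisons. Their random instance oracle is the basis of the model in [1]. Koriche and Zanuttini [4] learn CP-nets exactly from membership and equivalence queries.

### 2.2. Learning from noisy comparisons

The closest work is [1], from which we take the model, the algorithm and the error measure. Labernia et al. [5] analyse an online learner that receives noisy comparisons differing in one variable. Alanazi et al. [6] use majority votes to correct corrupted membership queries. These results concern other algorithms. We know of no other proof of (1), and of no earlier report of its failure.

### 2.3. Sources of the argument

Our tools are standard. The sweep is the forward sweep of Boutilier et al. [2, Section 3], with one variable restricted to two values. Outvoting noise below 1/2 is a basic idea in learning with classification noise [7]. The divergence of Pearson's statistic under a fixed alternative is classical.

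What we add is a dichotomy: either the test detects something in one of the two orders, or one value beats the other regardless of all remaining variables. In the second case the result of the test does not matter.

## 3. Background on CP-nets

Let $V$ be a finite set of variables with finite domains. An *outcome* assigns a value to every variable. For $X\in V$, a *context* $u$ is an assignment to $V\setminus\{X\}$, and $xu$ is the outcome extending $u$ by $X=x$. A pair $\{xu,x'u\}$ with $x\ne x'$ is a *swap*.

**Definition 1.** A **CP-net** consists of a digraph on $V$ and, for each variable $X$ and each assignment to its parents, a strict partial order on $Dom(X)$. It is **acyclic** if the digraph is, and **complete** if all these orders are total. It has the **rule** $u:x\succ x'$ if the order selected by $u$ puts $x$ above $x'$.

In [2, Definition 1], completeness is part of the definition.

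**Definition 2.** The **preference graph** $G(N)$ has an edge from $x'u$ to $xu$ for each rule $u:x\succ x'$. We write $o\succ_N o'$ if a nonempty directed path leads from $o'$ to $o$. The **difference** $\mathit{diff}(N_0,N)$ is the number of edges of $G(N_0)$ absent from $G(N)$, divided by the number $k$ of swaps.

Throughout, $N_0$ is acyclic and has at least one rule, and $\succ$ between outcomes means $\succ_{N_0}$. This is a strict partial order. Indeed, along a directed cycle, the topologically first variable that changes would have constant parents, so it could only improve and never return to its initial value.

**Definition 3.** Let $P$ be a product distribution with $P(o)>0$ for every outcome, and let $0\le p<1/2$. In the **noisy sampling model**, two outcomes are drawn independently from $P$, conditioned on being comparable. Their order is reported correctly with probability $1-p$ and reversed otherwise. Different samples are independent.

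The report $(o,o')$, with the reported winner first, thus has probability $cP(o)P(o')K(o,o')$, where $c>0$ is a constant and

$$K(o,o')=\begin{cases}1-p&\text{if }o\succ o',\\ p&\text{if }o'\succ o,\\ 0&\text{otherwise.}\end{cases}$$

This is our reading of [1, Definition 5] together with the independence assumption of [1, Section 3]. Requiring only that every outcome can occur would be too weak for any learner. If two variables have no parents and only swaps of the first are sampled, the data say nothing about the second.

## 4. Learning CP-nets using hypothesis testing

We first recall the method of [1]. Fix a variable $X$ and distinct values $x,x'$.

### 4.1. Testing conditional preference dependency

Let $n_{u:x\succ x'}$ count the samples $(xu,x'v)$ with $v$ arbitrary, and put $n_{x\succ x'}=\sum_u n_{u:x\succ x'}$. The statistic is

$$\chi^2(x,x')=n_{x\succ x'}\sum_u\frac{1}{\hat P_u}\left(\frac{n_{u:x\succ x'}}{n_{x\succ x'}}-\hat P_u\right)^2, \tag{2}$$

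taken to be 0 when undefined. The test rejects if the statistic exceeds a critical value $t>0$ that does not depend on $|S|$.

Here $\hat P_u$ stands for the probability $P_u$ of the context $u$ under $P$. The proof in [1] treats it as known. We call $\hat P$ *consistent* if $\hat P_u\to P_u$ almost surely for all $u$, which includes the known case. For a complete net, the sample supplies a consistent estimate: the swap $\{xu,x'u\}$ has probability $cP(x)P(x')P_u^2$, so one can take $\hat P_u$ proportional to the square root of its count.

The worked example in [1] uses the *raw frequency* of $u$ among all sampled outcomes. This need not be consistent, because only comparable pairs are observed. It is treated in Theorems 2 and 3.

### 4.2. Choosing conditional preference rules

The *local vote* at $u$ orients the swap $\{xu,x'u\}$ by the majority of the reports on that swap. The *pooled vote* compares $n_{x\succ x'}$ with $n_{x'\succ x}$ and adopts the winning direction in every context. Ties are broken arbitrarily.

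### 4.3. Algorithm

**Algorithm 1** (Liu et al. [1])

```
For each variable X and each unordered pair {x, x'} of its values
    If the test based on chi^2(x, x') rejects
        set the rule in each context by its local vote
    Else
        set the rule in all contexts by the pooled vote
Remove redundant parents and merge the corresponding rules
```

The last line does not change the preference graph.

The statistic (2) is not symmetric in $x$ and $x'$, and [1] does not say which value is called $x$. In the **fixed-order** version this is decided before seeing the data. In the **two-order** version the values are named so that the statistic is the larger of the two.

### 4.4. An example

**Example 1** (the fixed-order version fails). The dinner net of [2], also used in [1, Example 2], has a soup variable and a wine variable. It induces the total order

$$S_fW_w\succ S_fW_r\succ S_vW_r\succ S_vW_w .$$

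Let $P$ be uniform and known, so that each of the six pairs has probability $1/6$. Test the wines in the order $(W_r,W_w)$. The reports that enter the test have these probabilities:

| | Loser $S_fW_w$ | Loser $S_vW_w$ |
|---|---|---|
| Winner $S_fW_r$ | $p/6$ | $(1-p)/6$ |
| Winner $S_vW_r$ | $p/6$ | $(1-p)/6$ |

The winner's soup is a fair coin, exactly as the null hypothesis says, although the wine preference is conditional. By the central limit theorem, (2) converges in law to the chi-squared distribution with one degree of freedom. At the level $\alpha/2$ prescribed in [1], the test accepts with probability tending to $1-\alpha/2$. The pooled vote then gets one of the four edges wrong. Hence, for every $p<1/2$,

$$\liminf_{|S|\to\infty}E\big(\mathit{diff}(N_0,N)\big)\ge\frac{1-\alpha/2}{4}>0 .$$

Exchanging the two wines in the net defeats the other fixed order.

The row sums and column sums of the table differ. So the claim in [1, Section 4.1] that the winner's and loser's contexts have the same distribution also fails here.

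### 4.5. Properties of the algorithm

By the strong law of large numbers, almost surely the relative frequency of every report converges to its probability. Fix such a sample sequence, along which also $\hat P_u\to\pi_u>0$ for every $u$. Write $g(u)=\lim n_{u:x\succ x'}/|S|$. Two facts follow at once.

**(V)** A vote is eventually won by the side with strictly larger probability. In particular, the local vote on each edge of $G(N_0)$ is eventually correct, since its swap has positive probability and $1-p>p$.

**(T)** If $g$ is not a scalar multiple of $\pi$, the test eventually rejects. Indeed, in (2) the first factor tends to infinity and the sum has a positive limit.

In the model of Definition 3,

$$g(u)=cP(x)P(x')\,P_u\,f(u),\qquad\text{where}\quad f(u)=\sum_vP_v\,K(xu,x'v). \tag{3}$$

**Theorem 1.** *Let $N_0$ be complete and acyclic, let $S$ be drawn as in Definition 3, and let $\hat P$ be consistent. Let $N$ be the output of the two-order version of Algorithm 1. Then almost surely $G(N)=G(N_0)$ for all sufficiently large $|S|$, and (1) holds.*

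**Proof.** Fix $X$ and $\{x,x'\}$, and start from any outcome with $X\in\{x,x'\}$. Visit the variables in topological order and give each its best value given its parents, allowing only $x$ and $x'$ for $X$. Every change follows an edge of $G(N_0)$. By induction along the order, the final outcome does not depend on the starting one. The algorithm is symmetric in $x$ and $x'$, so we may call this outcome $xu^*$. Then $xu^*\succ x'v$ for every $v$, and so

$$f(u^*)=1-p .$$

*Suppose $f$ is not constant.* By (3) and (T) with $\pi_u=P_u$, the test eventually rejects. The algorithm then uses the local votes, which are eventually correct by (V).

*Suppose $f$ is constant.* Then $f\equiv1-p$. But $f(u)$ is an average, with positive weights, of the numbers $K(xu,x'v)\le1-p$. Hence $xu\succ x'v$ for all $u$ and $v$. By (V), the pooled vote and the local votes all eventually choose $x\succ x'$. So the output is correct whatever the test says.

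There are finitely many pairs of values, so almost surely $G(N)=G(N_0)$ eventually. Since $0\le\mathit{diff}\le1$, bounded convergence gives (1). $\square$

Once the graphs agree, $N$ entails a fresh report exactly when that report was not reversed. Under the same hypotheses we therefore also obtain the limiting agreement $1-p$ of [1, Theorem 2].

We turn to the fixed-order version. Call a pair of values *conditional* if it has a rule in some context but does not have the same rule in every context. The premise asserted in [1, Section 4.1], and used in the proof there as $\Delta>0$, is:

**(H)** For every conditional pair, in the order tested, $g$ is not a scalar multiple of $\pi$.

**Theorem 2.** *Let $N_0$ be acyclic, let $S$ be drawn as in Definition 3, and suppose that $\hat P$ converges almost surely to a fixed positive distribution $\pi$. Consider the fixed-order version.*

*(a) Condition (H) implies (1), whether or not $N_0$ is complete.*

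*(b) If $N_0$ is complete and $\hat P$ is the true distribution or the raw frequency, then (1) implies (H).*

**Proof.** (a) Conditional pairs are handled by (T) and (V), and pairs without rules contribute nothing to $\mathit{diff}$. It remains to check the pooled vote when, say, $x\succ x'$ in every context. In that case $x'v\succ xu$ implies

$$xv\succ x'v\succ xu\succ x'u .$$

Exchanging $u$ and $v$ therefore maps the pairs truly won by $x'$ injectively into those truly won by $x$. This map preserves probability, and its image contains no swap. So $x$ is the true winner with strictly larger probability. Noise multiplies the margin by $1-2p>0$, and (V) applies. Bounded convergence gives (1).

(b) Suppose $g=\gamma\pi$ for a conditional pair. By completeness this pair has rules in both directions, so $\gamma>0$. The vector $(n_{u:x\succ x'}/n_{x\succ x'}-\hat P_u)_u$ is a function of the empirical distribution of reports that vanishes at the true distribution and is smooth near it. By the central limit theorem and the delta method [8, Chapters 2 and 3], $\sqrt{|S|}$ times this vector converges in law to a centred Gaussian vector $Z$, possibly degenerate. Thus (2) converges in law to $\gamma\sum_uZ_u^2/\pi_u$.

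A centred Gaussian gives positive mass to every neighbourhood of 0, so the probability of acceptance has positive lower limit. On acceptance the algorithm uses one direction in all contexts, and $\mathit{diff}\ge1/k$. Hence (1) fails. $\square$

Finally, completeness, independence of the variables and consistency can all be dropped at the cost of finitely many noise levels.

**Theorem 3.** *Let $N_0$ be acyclic. Draw pairs independently from any distribution $D$ on comparable pairs that gives positive probability to every swap carrying an edge, and reverse each report independently with probability $p$. Suppose that $\hat P$ converges almost surely to a fixed positive distribution $\pi$ that does not depend on $p$. Then the two-order version satisfies (1) for all $p\in[0,1/2)$, with at most $\sum_X\binom{|Dom(X)|}{2}$ exceptions.*

The raw frequency meets the condition on $\hat P$ whenever every outcome occurs under $D$.

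**Proof.** Facts (V) and (T) still hold. Fix $X$ and $\{x,x'\}$, and put

$$a(u)=\sum_{v:\,xu\succ x'v}D\{xu,x'v\},\qquad b(u)=\sum_{v:\,x'v\succ xu}D\{xu,x'v\}.$$

If $a\equiv0$ or $b\equiv0$, all sampled pairs of this form have the same true direction. Both kinds of vote then eventually reproduce every edge for $\{x,x'\}$.

Otherwise, take a maximal outcome among those with $X\in\{x,x'\}$, and name the values so that it is $xu^*$. Then $b(u^*)=0$ and $b\not\equiv0$, so $b$ is not a multiple of $\pi$. Consequently $g=(1-p)a+pb$ is a multiple of $\pi$ for at most one $p$, since two such equations could be solved for $b$. For every other $p$, (T) and (V) apply. Each pair of values thus excludes at most one noise level, and bounded convergence gives (1) at the others. $\square$

**Example 2** (an exceptional noise level). Let $X$ have one parent with values $s_0,s_1,s_2$. Let the only preferences be

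$$s_0\succ s_1,\qquad s_0\succ s_2,\qquad s_1:x\succ x',\qquad s_2:x'\succ x .$$

Sample as in Definition 3, with $P$ uniform and known. Then

$$\big(f(s_0),f(s_1),f(s_2)\big)=\tfrac13\,(1-p,\;1-p,\;2p),$$

and testing the other order exchanges the last two entries. At $p=1/3$ both vectors are constant. The argument of Theorem 2(b), applied to the two statistics jointly, shows that both tests accept with probability bounded away from 0 for large $|S|$. So (1) fails, and completeness cannot be removed from Theorem 1.

## 5. Conclusion

The convergence theorem of [1] is false when values are tested in a fixed order. With the larger of the two statistics, it holds for all complete acyclic nets under positive product sampling with consistent reference probabilities, and it follows from one forward sweep and the law of large numbers.

We have not given a finite-sample rate. Nor have we decided whether the exceptional noise levels allowed by Theorem 3 can occur for complete nets under product sampling with raw frequencies.
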